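\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CM}{\mathcal M}
\newcommand{\CG}{\mathcal G}
\newcommand{\Rm}{\mathcal R_{\rm model}}
\newcommand{\Rs}{\mathcal R_{\rm stream}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Memory Cost of Input Noise in Streaming Regression\\ on Low-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming regression methods that store landmarks aim at a memory requirement governed by the intrinsic dimension of the data. We ask how much memory is needed when the inputs lie on an unknown set of covering dimension $d$ in the unit ball of $\R^D$, and are observed with isotropic Gaussian noise of total variance $\sigma^2$.

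Let $d\ge2$ be an integer, let $\sigma\le1$, and let the target be H\"older of order $s\le1$, with these parameters known. Let $D$ exceed an explicit polynomial bound in the sample size $n$. We prove that the minimax squared error of one pass with $S$ bits of memory is
\[
\min\Big\{1,\ n^{-\frac{2s}{d+2s}}+S^{-\frac{2s}{d}}+\Big(\frac{\sigma^2}{S}\Big)^{\frac{2s}{d+2}}+\Big(\frac{\sigma^4}{nS}\Big)^{\frac{s}{d+2}}\Big\}
\]
up to factors polylogarithmic in $nD$. To this accuracy the noise costs no samples, but below the noise level it raises the dimension seen by the memory from $d$ to $d+2$. For Lipschitz targets and fixed $\sigma>0$, the classical rate needs memory linear in $n$.

The lower bound holds for every predictor of $S$ bits, however it is trained. The upper bound is attained by a pyramid of landmarks, each of which takes less space as it averages more samples.
\end{abstract}

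\section{Introduction}
Non-parametric regression in high dimension is feasible when the data have low intrinsic dimension. On a $d$-dimensional set, an $s$-H\"older function with $s\le1$ can be learned with squared error of order $n^{-2s/(d+2s)}$ \cite{stone,KD}. Such an estimate resolves the set at the radius $r=n^{-1/(d+2s)}$, and so has only about $r^{-d}\ll n$ degrees of freedom. This suggests that a streaming algorithm, which reads each sample once and then discards it, should reach the same accuracy while storing about $r^{-d}$ numbers.

The algorithm \textsf{StreaMRAK} of Oslandsbotn, Kereta, Naumova, Freund and Cloninger \cite{streamrak} is built on this idea. It collects landmarks in a cover tree \cite{BKL} and fits a kernel model \cite{falkon} at each level. Its memory is bounded in terms of the doubling dimension and the depth of the tree \cite[Prop.~5.1]{streamrak}, and its generalization error is left open. Its authors also point out an obstacle \cite[Fig.~1(b)]{streamrak}: noisy data look low-dimensional only at radii above the noise level. They respond by damping the growth of the tree wherever the dimension becomes large.

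This leaves open whether a streaming algorithm can usefully resolve the data below the noise level, and how much memory that takes. We answer both questions when the ambient dimension is large. Resolution $r<\sigma$ is attainable, and, given enough samples, it costs about $\sigma^2/r^2$ bits per landmark. No method can avoid this cost in the worst case.

\subsection{Setting}
Let $\mu$ be a probability measure on a compact subset $\CM$ of the unit ball of $\R^D$. Let $f:\CM\to[-1,1]$ satisfy $|f(z)-f(z')|\le|z-z'|^s$, where $0<s\le1$. For $t=1,\dots,n$, with $n\ge2$, we observe
\begin{equation}\label{eq:model}
X_t=Z_t+E_t,\qquad Y_t=f(Z_t)+\xi_t .
\end{equation}
Here $Z_t\sim\mu$, $E_t\sim\mathcal N(0,\sigma^2I_D/D)$ and $\xi_t\sim\mathcal N(0,1)$ are all independent, so that $|E_t|\approx\sigma$. We call $Z_t$ the \emph{latent point} of $X_t$. The test input $X_0=Z_0+E_0$ is a further independent copy, and the risk of a predictor is $\E(\widehat f(X_0)-f(Z_0))^2$.

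\begin{definition}[Covering dimension]
Let $N(\rho)$ be the least number of closed balls of radius $\rho$ that cover $\CM$. For $A\ge1$, the class $\mathcal P(d,s,A)$ consists of all pairs $(\mu,f)$ as above with $N(\rho)\le A\rho^{-d}$ for $0<\rho\le1$.
\end{definition}

\begin{definition}[Memory]
Let $S\ge1$. An \emph{$S$-bit streaming algorithm} keeps at most $S$ bits between samples, including any random seeds that it reuses. It predicts from its final state and $X_0$.

An \emph{$S$-bit model} consists of a message $M\in\{0,1\}^S$ and a predictor $\widehat f(X_0)=F(X_0,M,\Omega)$. The message is an arbitrary function of the whole sample and of an independent random variable $\Omega$, whose storage is free.
\end{definition}

We write $\Rs$ and $\Rm$ for the corresponding minimax risks over $\mathcal P(d,s,A)$. Clearly $\Rm\le\Rs$. The parameters $n,S,D,\sigma,d,s,A$ are known, while $\CM$, $\mu$ and $f$ are not. Our results are expressed through the \emph{critical radius}
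\begin{equation}\label{eq:rstar}
r_*=\min\bigg\{1,\ \max\Big\{n^{-\frac1{d+2s}},\ S^{-\frac1d},\ \Big(\frac{\sigma^2}S\Big)^{\frac1{d+2}},\ \Big(\frac{\sigma^4}{nS}\Big)^{\frac1{2d+4}}\Big\}\bigg\}.
\end{equation}

\subsection{Contribution and comparison to related work}
The paper makes three contributions.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{The trade-off between samples, memory and noise.} For integer $d\ge2$, $\sigma\le1$ and $D\ge Cr_*^{-4}\log n$, both $\Rs$ and $\Rm$ equal $r_*^{2s}$ up to powers of $\log(nD)$ (Thm.~\ref{thm:main}). For such $d$, all $\sigma\le n$ and large $D$, we also find the memory needed for the classical rate. For Lipschitz targets it is $n^{d/(d+2)}+(\sigma^2+\sigma^4)n$ bits, up to the same factors (Cor.~\ref{cor:rate}).
\item \emph{Lower bounds for arbitrary predictors.} The bound $\Rm\ge cr_*^{2s}$ holds for all integers $d\ge1$, all $\sigma$ and all $D\ge C\log n$. It holds already on bi-Lipschitz images of a cube (Thm.~\ref{thm:lower}).
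\item \emph{A one-pass algorithm that works below the noise level.} For large $D$, its guarantee holds for every $\mu$ and is stated in terms of local masses and covering numbers. The dimension may therefore vary with location and scale (Thm.~\ref{thm:upper}).
\end{enumerate}

Concerning (C1), earlier work on the memory of one-pass regression takes the inputs to be noiseless. Kpotufe and Orabona \cite{KO} adapt to the intrinsic dimension in a stream. Zhang and Simon \cite{ZS}, and Quan and Lin \cite{QL}, show for smooth functions on a known domain that memory close to the metric entropy is necessary and sufficient. This corresponds to the first two terms in \eqref{eq:rstar}. The last two terms show that the entropy of the function class can underestimate the memory by a power of $n$. We know of no earlier sharp memory bound for the model \eqref{eq:model}.

The tool behind (C2) is the Gaussian strong data processing inequality \cite{EC}. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} use it to bound the communication needed to estimate a weak correlation. The closest earlier results concern classification with clusters around random centers. For such problems, Brown et al.\ \cite{BBFST} prove that accurate models must memorize, and Brown, Bun and Smith \cite{BBS} prove streaming lower bounds. Feldman, Kornowski and Lyu \cite{FKL} derive trade-offs between memorization and sample size from strong data processing. Our estimate for a single cell follows this line of work. We add a folding of the cube that places $r^{-d}$ independent problems of this kind on one set of dimension $d$.

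The algorithm in (C3) uses several known ideas:
\begin{itemize}[nosep]
\item high-dimensional noise adds a constant to squared distances \cite{EK};
\item a mean shift step increases a kernel density \cite{FH,CM};
\item sketches need only limited independence \cite{CW};
\item fresh sketches protect against adaptive choices \cite{BJWY};
\item points can be encoded relative to a hierarchy \cite{IW}.
\end{itemize}
The new element is to exchange the precision of a landmark for the number of samples it averages, while measuring distances to it along a chain of coarser landmarks. We keep the levels and the separation rule of \cite{streamrak}, but we fit cell averages rather than kernel expansions. Thus our lower bounds apply to \textsf{StreaMRAK}, whereas our upper bound concerns a different algorithm.

\subsection{Organization of the paper}
Section~\ref{sec:dist} collects facts on noisy distances and sketches. Section~\ref{sec:pyr} constructs the pyramid, and Section~\ref{sec:alg} completes the algorithm. Section~\ref{sec:an} contains the analysis and the main theorems, and Section~\ref{sec:out} lists open problems. Preparatory material and the longer proofs are in the Appendix.

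\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $B(z,\rho)$ for a closed ball. For $0<w\le1$ and $z\in\CM$, the \emph{local radius} is
\[
R_w(z)=\min\{\rho\ge0:\mu(B(z,\rho))\ge w\}\le2 .
\]
If $b$ is an average of observed inputs, its \emph{center} $a(b)$ is the average of their latent points. Centers appear only in the analysis. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The constants $c,C>0$ may change from line to line. They depend only on $d,s,A$, and are absolute in statements that do not involve $d$.

\section{Noisy distances and sketches}\label{sec:dist}
\subsection{Distances between averages}
Fix a resolution $r\in[1/n,1]$. The algorithm relies on the following property of the noise.

\begin{assumption}\label{as:noise}
With probability at least $1-1/n$, for all distinct $t,u\in\{0,\dots,n\}$,
\[
|E_t|\le2\sigma\qquad\text{and}\qquad\big||X_t-X_u|^2-|Z_t-Z_u|^2-2\sigma^2\big|\le r^2/20 .
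\]
\end{assumption}

\begin{lemma}\label{lem:noise}
Assumption~\ref{as:noise} holds if $D\ge C(1+\sigma)^4r^{-4}\log n$. On its event, let $b$ and $b'$ be averages of any $m$ and any $m'$ observed inputs. Then
\begin{equation}\label{eq:rough}
|a(b)-a(b')|-r\le|b-b'|\le|a(b)-a(b')|+\frac{\sigma}{\sqrt m}+\frac{\sigma}{\sqrt{m'}}+r .
\end{equation}
If $X_t$ does not occur in $b$, then
\begin{equation}\label{eq:fine}
\big||X_t-b|^2-|Z_t-a(b)|^2-\sigma^2(1+1/m)\big|\le r^2/10 .
\end{equation}
\end{lemma}

If $r\le\sigma$, then on this event any two inputs are more than $\sigma$ apart. At radii below $\sigma$, no node of a cover tree built on the raw inputs covers another sample.

\subsection{Sketches}
\begin{lemma}\label{lem:jl}
Let $\lambda\ge C$ be an integer and $k\ge\lambda$. Let $\Phi$ be a $k\times D$ matrix whose entries are uniform on $\pm k^{-1/2}$ and $4\lambda$-wise independent. For fixed $x,y\in\R^D$, with probability at least $1-e^{-\lambda}$,
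\[
|\ip{\Phi x}{\Phi y}-\ip xy|\le\lambda k^{-1/2}|x||y| .
\]
Such a matrix can be generated from $O(\lambda\log(kD))$ random bits.
\end{lemma}

These lemmas motivate the construction. We ignore logarithms for the moment. To resolve latent distances of order $r<\sigma$ from a single stored sample, a sketch needs $\sigma^4/r^4$ coordinates, which is too many. Two nearby averages of $m$ samples differ by only $r+\sigma/\sqrt m$. Comparing the distances from an input to these two averages therefore needs only $\sigma^2/r^2+\sigma^4/(mr^4)$ coordinates. Our task is to grow such averages from single samples, while holding few of the expensive early versions at any one time.

\section{The averaged landmark pyramid}\label{sec:pyr}
The inputs of the construction are a resolution $r\in[1/n,1]$, a mass $w\in[1/n,1]$ and the noise level $\sigma\le n$. The levels have radii
\[
\rho_0=\max\{\sigma,r\},\qquad\rho_l=2^{-l}\rho_0,\qquad 0\le l\le L=\lfloor\log_2(\rho_0/r)\rfloor ,
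\]
so that $r\le\rho_L<2r$. Let $\lambda=\lceil C_0\log(nD)\rceil$, where $C_0$ is a large absolute constant. In particular $\lambda\ge200(L+2)$. We assume $nw\ge\lambda^6$; otherwise the algorithm predicts $0$. Put
\[
J=\min\{L,\lfloor\log_4(nw/\lambda^6)\rfloor\},\qquad Q=\lceil\lambda/w\rceil,\qquad\Delta=\lfloor nw/\lambda^3\rfloor .
\]

\begin{definition}[Grades]
Let $m_0=1$ and $m_i=\lambda^24^i$ for $1\le i\le J$. An average of $m_i$ inputs has \emph{grade} $i$. The accuracy and the sketch size of grade $i$ are
\[
\varepsilon_i=\lambda^{-8}\frac{r^2}{\rho_0\rho_i},\qquad k_i=\lceil\lambda^2/\varepsilon_i^2\rceil .
\]
\end{definition}

Note that $\sigma/\sqrt{m_i}\le\rho_i$, and that $k_i$ decreases with $i$.

The decisions of the algorithm are divided into \emph{phases}. Level $l$ has one phase for each stage $0\le i<\min\{l,J\}$, followed by one separation phase. A final phase follows all levels. The phases are ordered by level, and within a level as just listed. There are at most $\lambda^2$ of them.

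Each phase has its own matrices $\Phi_0,\dots,\Phi_J$, where $\Phi_h$ has $k_h$ rows and is drawn as in Lemma~\ref{lem:jl}. All these matrices are independent. An average $b$ of grade $i$ is stored as the list of vectors $\Phi_hb$, for all $h\ge i$ and all phases. A decision uses only the matrices of its own phase, which we omit from the notation.

\subsection{Measuring distances along chains}
\begin{definition}[Chains]\label{def:chain}
Let $X$ be an input and $b$ an average of grade $i$. A \emph{chain} from $X$ to $b$ is a sequence $b_{-1}=X,\ b_0,\dots,b_i,\ b_{i+1}=b$, in which $b_h$ is a landmark of level $h$ for $0\le h\le i$. Write $h'=\min\{h,i\}$. The chain is \emph{admissible} if
\[
|\Phi_{h'}(b_h-b_{h-1})|\le\lambda^3\rho_{h'}\qquad(0\le h\le i+1).
\]
Its \emph{value} is
\[
\sum_{h=0}^{i+1}\Big(|\Phi_{h'}(X-b_h)|^2-|\Phi_{h'}(X-b_{h-1})|^2\Big)-\sigma^2(1+1/m_i).
\]
\end{definition}

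Landmarks of level $h\le J$ will have grade $h$, so all these sketches are available. If the matrices were isometries, the sum would telescope to $|X-b|^2$. The long links of a chain need large sketches, but they involve coarse landmarks, of which there are few.

\subsection{Construction of the pyramid}
The levels are built in the order $l=0,\dots,L$, on consecutive segments of the stream. In the segment of level $l$, the samples in positions $\Delta,2\Delta,\dots,Q\Delta$ are called \emph{seeds}. Each seed is an average of grade $0$ and is processed as follows.

\begin{enumerate}[label=(S\arabic*)]
\item \emph{Growth.} The seed passes through the stages $0\le i<\min\{l,J\}$. Stage $i$ starts with an average $b$ of grade $i$. Its \emph{window} consists of the next $T_i=4^{i+1}\lceil\lambda^3/w\rceil$ samples. Put $\theta_i=5+2i$. An input $X$ in the window is \emph{accepted} if some admissible chain from $X$ to $b$ has value at most $(\theta_i+\frac12)\rho_l^2$. At the end of the window, $b$ is replaced by the average of the first $m_{i+1}$ accepted inputs. If there are fewer, the seed is dropped.
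\item \emph{Separation.} An average $b$ that has passed all its stages is \emph{complete}. If $l>J$, it becomes a landmark of level $l$. If $l\le J$, it becomes one only if $|\Phi_l(b-b')|>10\lambda^2\rho_l$ for every earlier landmark $b'$ of that level.
\end{enumerate}

Windows of different seeds may overlap, and one input may be accepted by several seeds. Since sketches are linear, a new average is accumulated directly in sketched form. One level uses at most
\[
Q\Delta+\sum_{i<J}T_i\le 2n/\lambda^2+3n/\lambda^3\le n/\lambda
\]
samples. The pyramid is therefore finished within the first half of the stream.

\section{The streaming algorithm}\label{sec:alg}
\subsection{Sub-sampling}
The first half of the stream is used to build the pyramid, and its labels are ignored. The acceptance test is a shortest path computation in a layered graph of landmarks, so it takes polynomial time.

\subsection{Training and prediction}
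An input $X$ is \emph{assigned} to the landmark $b$, of any level, that minimizes $|\Phi_J(X-b)|$ for the matrix of the final phase. Ties are broken in a fixed order. During the second half of the stream, each landmark keeps the number and the sum of the labels assigned to it. The prediction at $X_0$ is the mean label of its landmark, clipped to $[-1,1]$. It is $0$ if the landmark has received no label.

\subsection{Finite precision}
Labels, and the coordinates of sketched inputs, are rounded to multiples of $(nD)^{-C}$. Sums are then exact. Suppose that $|E_t|\le2\sigma$ and $|Y_t|\le\lambda$ for all $t$. Then all magnitudes and sketch sizes are polynomial in $nD$, so each stored number takes $O(\lambda)$ bits. For $C$ large, rounding changes each length by at most $r/100$. It changes each chain value, and each difference of two squared lengths, by at most $r^2/10$.

If the state would exceed $S$ bits, the algorithm stops and predicts $0$. In Sections~\ref{sec:anp} and~\ref{sec:mem} we analyze the run without this cap.

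\section{Analysis}\label{sec:an}
We first show that the pyramid finds a landmark close to the latent test point. We then bound the memory and the risk, and finally prove that the bounds are optimal.

\subsection{Analysis of the pyramid}\label{sec:anp}
Consider stage $i$ of a seed of level $l$, and let $a$ be the center of its current average. The \emph{corrected rule} $\pi(X,Z)$ equals $1$ if $|Z-a|^2\le\theta_i\rho_l^2$, and $0$ if $|Z-a|^2>(\theta_i+1)\rho_l^2$. In the remaining case it is the indicator that the algorithm accepts $X$. Put $P=\E\pi$ and, if $P>0$, $\bar a=\E[\pi Z]/P$. These expectations are over a fresh pair $(X,Z)$.

Let $\CG$ be the event that the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item The event of Assumption~\ref{as:noise} occurs, and $|Y_t|\le\lambda$ for all $t$.
\item For each phase, consider $X_0,\dots,X_n$ and all averages formed in earlier phases. For any two differences $x,y$ of these vectors, and each matrix $\Phi_h$ of the phase, $|\ip{\Phi_hx}{\Phi_hy}-\ip xy|\le\varepsilon_h|x||y|$.
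\item Every level has a seed whose latent point lies in $B(Z_0,R_w(Z_0))$.
\item In every stage with $P\ge w/\theta_i$, the window contains at least $m_{i+1}$ samples with $\pi=1$. The mean latent point of the first $m_{i+1}$ of them is within $\rho_l$ of $\bar a$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Under Assumption~\ref{as:noise}, $\PP(\CG)\ge1-2/n$.
\end{lemma}

For the rest of this subsection we work on $\CG$. Since $\varepsilon_h\le\lambda^{-8}$, the computed length $\ell$ of a sketched difference $x$ satisfies, for every threshold $v\ge r$,
\begin{equation}\label{eq:thr}
\ell\le v\ \Longrightarrow\ |x|\le2v,\qquad\qquad |x|\le v/2\ \Longrightarrow\ \ell\le v .
\end{equation}

\begin{proposition}[Accuracy of chains]\label{prop:chain}
Let $X_t$ be in the window of stage $i$ of a seed of level $l$, with current average $b$. If $X_t$ is accepted, then $|Z_t-a(b)|^2\le(\theta_i+1)\rho_l^2$. If $|Z_t-a(b)|^2\le\theta_i\rho_l^2$ and an admissible chain from $X_t$ to $b$ exists, then $X_t$ is accepted.
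\end{proposition}
\begin{proof}
In an admissible chain, \eqref{eq:thr} gives $|b_h-b_{h-1}|\le2\lambda^3\rho_{h'}$. Since $\sum_h\rho_{h'}=2\rho_0$, every $b_h$ is within $4\lambda^3\rho_0$ of $X_t$. The $h$-th summand in the value of the chain equals
\[
\ip{\Phi_{h'}(b_{h-1}-b_h)}{\Phi_{h'}(X_t-b_h)+\Phi_{h'}(X_t-b_{h-1})}.
\]
By (G2) it differs from $|X_t-b_h|^2-|X_t-b_{h-1}|^2$ by at most $16\lambda^6\varepsilon_{h'}\rho_0\rho_{h'}=16r^2/\lambda^2$. There are at most $L+2$ summands, so the total error is at most $r^2/10$. Equation~\eqref{eq:fine} and rounding each add at most $r^2/10$. The value of every admissible chain is therefore within $\rho_l^2/2$ of $|Z_t-a(b)|^2$. Both claims follow.
\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
Every average grown at level $l$ has its center within $\lambda^2\rho_l$ of the latent point of its seed. Every complete average has its center within $21\lambda^2\rho_l$ of the center of a landmark of level $l$. For $l\le J$, level $l$ has at most $N(\rho_l)$ landmarks.
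\end{proposition}
\begin{proof}
By Prop.~\ref{prop:chain}, stage $i$ moves the center by at most $\sqrt{6+2i}\,\rho_l$. Summing over the stages gives the first claim. An average discarded in (S2) is within $20\lambda^2\rho_l$ of a landmark by \eqref{eq:thr}, so \eqref{eq:rough} gives the second.

Two landmarks of level $l\le J$ are more than $5\lambda^2\rho_l$ apart. By \eqref{eq:rough}, their centers are more than $(5\lambda^2-3)\rho_l$ apart. The latent points of their seeds are then more than $2\rho_l$ apart, which gives the third claim.
\end{proof}

The center of a growing average can drift away from its seed. We must show that it does not reach a region of small mass, where the seed would be dropped.

\begin{proposition}[Covering]\label{prop:cov}
If $R_w(Z_0)\le\rho_l$, then level $l$ has a landmark whose center is within $23\lambda^2\rho_l$ of $Z_0$.
\end{proposition}
\begin{proof}
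We use induction on $l$ and write $\rho=\rho_l$. By (G3), some seed of level $l$ has its latent point in $B(Z_0,\rho)$. By Prop.~\ref{prop:sep} it suffices to show that this seed passes all its stages. For $l=0$ there are none.

Suppose that the seed reaches stage $i$ with average $b$ and center $a_i$. We first show that the algorithm agrees with $\pi$ on this window. Since $i<l$, the induction hypothesis provides landmarks $b_0,\dots,b_i$ with $|a(b_h)-Z_0|\le23\lambda^2\rho_h$. Let $X_t$ be in the window with $|Z_t-a_i|^2\le\theta_i\rho^2$. Consider the chain from $X_t$ to $b$ through these landmarks. Both ends of its $h$-th link have grade at least $h'-1$, and their centers lie within $46\lambda^2\rho_{h'}$ of $Z_0$. By \eqref{eq:rough} the link has length at most $97\lambda^2\rho_{h'}\le\lambda^3\rho_{h'}/2$. The chain is admissible by \eqref{eq:thr}, and Prop.~\ref{prop:chain} gives the agreement.

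Next, let $\Psi_i=\int(\theta_i\rho^2-|z-a_i|^2)_+\,d\mu(z)$. We claim that $\Psi_i\ge w\rho^2$ at every stage. This holds for $i=0$, because $\theta_0=5$ and $B(Z_0,\rho)\subset B(a_0,2\rho)$. If it holds for $i$, then $P\ge\Psi_i/(\theta_i\rho^2)\ge w/\theta_i$. By (G4) the seed passes stage $i$, and $|a_{i+1}-\bar a|\le\rho$. Taking expectations over a fresh pair,
\[
\E\pi|Z-a_{i+1}|^2=\E\pi|Z-\bar a|^2+P|a_{i+1}-\bar a|^2\le\E\pi|Z-a_i|^2+P\rho^2 .
\]
Since $\theta_{i+1}=\theta_i+2$, it follows that
\[
\Psi_{i+1}\ge\E\pi\big(\theta_{i+1}\rho^2-|Z-a_{i+1}|^2\big)\ge\E\pi\big((\theta_i+1)\rho^2-|Z-a_i|^2\big)\ge\Psi_i .
\]
In the last step the bracket is non-negative where $\pi=1$, and $\pi=1$ wherever the integrand of $\Psi_i$ is positive. This proves the claim, and the seed passes every stage.
\end{proof}

\begin{proposition}[Assignment]\label{prop:assign}
The landmark $b$ to which $X_0$ is assigned satisfies
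\[
|Z_0-a(b)|\le100\lambda^2\max\{r,R_w(Z_0)\}.
\]
\end{proposition}

\subsection{Memory requirements}\label{sec:mem}
\begin{proposition}\label{prop:mem}
On $\CG$ the algorithm uses at most $\lambda^C\mathcal S(r,w)$ bits, where
\[
\mathcal S(r,w)=\sum_{l=0}^LN(\rho_l)\frac{\rho_0^2\rho_l^2}{r^4}+\frac{\sigma^4}{r^4nw^2}.
\]
\end{proposition}
\begin{proof}
An average of grade $i$ takes at most $\lambda^C\rho_0^2\rho_i^2/r^4$ bits. By Prop.~\ref{prop:sep}, the landmarks of levels $l\le J$ are accounted for by the sum in $\mathcal S$. The random bits of the matrices and the clock take $\lambda^C$ bits, and so do the label counters of each landmark. This settles the case $L=0$. Otherwise $\rho_0=\sigma$, and grade $i$ costs at most $\lambda^C4^{-i}\sigma^4/r^4$ bits.

Levels $l>J$ exist only if $4^{-J}\le4\lambda^6/(nw)$. Each holds at most $Q\le2\lambda/w$ landmarks of grade $J$. Together they take at most $\lambda^C\sigma^4/(r^4nw^2)$ bits.

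Finally, seeds start $\Delta$ samples apart. The number of seeds that are in stage $i$ at the same time is therefore at most
\[
1+T_i/\Delta\le1+16\lambda^64^i/(nw^2).
\]
Each holds one average of grade $i$ and one partial sum of grade $i+1$. The factors $4^i$ and $4^{-i}$ cancel, so all growing seeds take at most $\lambda^C(\sigma^4/r^4)(1+1/(nw^2))$ bits. The term $\sigma^4/r^4$ is bounded by the summand $l=0$ of $\mathcal S$.
\end{proof}

\subsection{Convergence for an arbitrary distribution}
\begin{theorem}\label{thm:upper}
Let $\mu$ and $f$ be as in \eqref{eq:model}, with no condition on the covering numbers. Let $r,w\in[1/n,1]$ and $\sigma\le n$, and suppose that Assumption~\ref{as:noise} holds. If $S\ge\lambda^C\mathcal S(r,w)$, then the algorithm of Section~\ref{sec:alg} satisfies
\[
\E\big(\widehat f(X_0)-f(Z_0)\big)^2\le\lambda^C\Big(\int\max\{r,R_w(z)\}^{2s}\,d\mu(z)+\frac1{nw}\Big).
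\]
\end{theorem}

Each point is thus resolved at its own local radius, down to $r$. The noise level enters the memory requirement and the condition on $D$, but not the bound on the risk.

\subsection{Lower bounds and optimality}
\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer, $0<s\le1$, $A\ge1$, $\sigma\ge0$ and $D\ge C\log n$. Then $\Rm\ge cr_*^{2s}$. This remains true if $\mu$ is restricted to images of the uniform distribution on $[0,1]^d$ under smooth maps whose bi-Lipschitz constants depend only on $d$.
\end{theorem}

Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ be an integer, $0<s\le1$, $A\ge1$, $0\le\sigma\le1$ and $D\ge Cr_*^{-4}\log n$. Then, for all $n\ge2$ and $S\ge1$,
\[
c\,r_*^{2s}\le\Rm\le\Rs\le C\log^C(nD)\,r_*^{2s}.
\]
\end{theorem}

In particular, under these conditions, unrestricted access to the sample gains only logarithmic factors over a single pass, if the final predictor has the same size. At the classical rate the restriction $\sigma\le1$ can be relaxed.

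\begin{corollary}\label{cor:rate}
Let $d,s,A$ be as in Thm.~\ref{thm:main}, let $0\le\sigma\le n$, and let $D\ge C(1+\sigma)^4n^{4/(d+2s)}\log n$. Put
\[
S_n=n^{\frac d{d+2s}}+\sigma^2n^{\frac{d+2}{d+2s}}+\sigma^4n^{\frac{d+4-2s}{d+2s}} .
\]
If $S\ge C\log^C(nD)S_n$, then $\Rs\le C\log^C(nD)\,n^{-2s/(d+2s)}$. Conversely, if $K\ge1$ and $\Rm\le Kn^{-2s/(d+2s)}<c$, then $S\ge cK^{-(d+2)/s}S_n$.
\end{corollary}

For $s=1$ we have $S_n=n^{d/(d+2)}+(\sigma^2+\sigma^4)n$. For $s<1$ and fixed $\sigma>0$, the memory grows faster than the number of samples.

The hard instances for the last two terms of $r_*$ bend at the scale $r_*$. A weaker obstruction remains when both the set and the target are as smooth as possible.

\begin{proposition}\label{prop:ellipse}
Let $D\ge C$. For every $S$-bit model and every $n$, there are a distribution on an ellipse with semi-axes in $[1/4,1]$, and a linear target with gradient of norm at most $1$, for which the risk is at least $c\min\{1,\sigma^2/S\}$.
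\end{proposition}

\section{Outlook}\label{sec:out}
The following problems are not settled here.
\begin{enumerate}[label=(O\arabic*)]
\item Find the full trade-off for $d<2$ and for $\sigma>1$. Our algorithm holds at least one sketch of size $\sigma^4/r^4$, and in these cases that can exceed the lower bound.
\item Find the trade-off on manifolds of bounded curvature, and for smoothness $s>1$. Prop.~\ref{prop:ellipse} gives a lower bound, for which we prove no matching upper bound.
\item Treat unknown $\sigma$, and ambient dimensions too small for Assumption~\ref{as:noise}.
\item Reduce the powers of the logarithm. They are large in our proof, and we make no claim about practical performance.
\end{enumerate}

\appendix
\section{Preparatory material}
\subsection{Proof of Lemma~\ref{lem:noise}}
The variable $|E_t-E_u|^2$ has the law of $2\sigma^2\chi^2_D/D$. Given the latent points, $\ip{Z_t-Z_u}{E_t-E_u}$ is a centered Gaussian with variance at most $8\sigma^2/D$. Gaussian and $\chi^2$ tail bounds, with a union bound over $t,u$, show that the deviation in Assumption~\ref{as:noise} is at most $C(\sigma+\sigma^2)\sqrt{\log n/D}$ with the required probability. They also give $|E_t|\le2\sigma$. This proves the first claim.

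For coefficients with $\sum_t\alpha_t=0$ we have $|\sum_t\alpha_tx_t|^2=-\frac12\sum_{t\ne u}\alpha_t\alpha_u|x_t-x_u|^2$, and also $\sum_{t\neq u}\alpha_t\alpha_u=-\|\alpha\|_2^2$. Applying these identities to the $X_t$ and the $Z_t$ gives
\[
\Big|\,\big|\textstyle\sum_t\alpha_tX_t\big|^2-\big|\sum_t\alpha_tZ_t\big|^2-\sigma^2\|\alpha\|_2^2\,\Big|\le\dfrac{r^2}{40}\|\alpha\|_1^2 .
\]
For the coefficients of $b-b'$ we have $\|\alpha\|_1\le2$ and $\|\alpha\|_2^2\le1/m+1/m'$. The latter is an equality when the two averages share no sample. Equations \eqref{eq:rough} and \eqref{eq:fine} follow.\qed

\subsection{Proof of Lemma~\ref{lem:jl}}
Take $|x|=|y|=1$. For fully independent signs, the error is an average of $k$ independent centered variables with bounded sub-exponential norm. By Bernstein's inequality, its $L^{2\lambda}$ norm is at most $C\sqrt{\lambda/k}$. The $2\lambda$-th power of the error is a polynomial of degree $4\lambda$ in the signs, so its expectation is unchanged under $4\lambda$-wise independence. Markov's inequality bounds the failure probability by $(C/\sqrt\lambda)^{2\lambda}\le e^{-\lambda}$. The signs can be read from the values of a random polynomial of degree less than $4\lambda$ over a binary field with at least $kD$ elements.\qed

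\subsection{Gaussian strong data processing}
\begin{lemma}[cf.\ \cite{EC,HLPS}]\label{lem:sdpi}
Let the coordinate pairs of the random vectors $V,V'$ be i.i.d.\ centered Gaussian pairs with squared correlation at most $\beta$. Let $M$ be a discrete variable that is independent of $V'$ given $V$. Then $I(M;V')\le\beta I(M;V)$.
\end{lemma}
\begin{proof}
After rescaling and a change of sign, $V$ and $V'$ have the standard Gaussian law $\nu_0$, and $V'$ is obtained from $V$ by an Ornstein--Uhlenbeck kernel $P_t$ with $e^{-2t}\le\beta$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(\nu P_t\|\nu_0)\le e^{-2t}\,\mathrm{KL}(\nu\|\nu_0)$ for every law $\nu$ \cite[Ch.~5]{BGL}. Apply this to the law of $V$ given $M$, and average over $M$.
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:good}}
The event of Assumption~\ref{as:noise} fails with probability at most $1/n$. The bound on the labels fails with probability at most $ne^{-\lambda}$. Given $Z_0$, (G3) fails with probability at most $(L+1)(1-w)^Q\le\lambda e^{-\lambda}$.

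For (G2), fix a phase. Condition on all samples, including $X_0$, and on the matrices of earlier phases. The averages formed in earlier phases are then determined. Indeed, the growth of a seed depends only on its own previous stages and on landmarks of earlier levels. The matrices of the fixed phase are independent of the conditioning. At most $n+1+(L+1)^2Q\le3n$ vectors are involved. By Lemma~\ref{lem:jl} and a union bound over phases, grades and quadruples of vectors, (G2) fails with probability at most $\lambda^3(3n)^4e^{-\lambda}$.

For (G4), fix a seed and a stage. Condition on all matrices, and on all samples before the window together with their latent points. If the stage is reached, then $\pi$ is a fixed function, and the samples in the window are i.i.d. Suppose $P\ge w/\theta_i$. The number of samples with $\pi=1$ is binomial with mean $PT_i\ge2m_{i+1}$. It is less than $m_{i+1}$ with probability at most $e^{-m_{i+1}/4}$.

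Given the times at which these samples occur, their latent points are i.i.d.\ with mean $\bar a$. They lie in a ball of radius $\sqrt\lambda\,\rho_l$. The mean of $m_{i+1}\ge4\lambda^2$ of them has expected distance at most $\rho_l/2$ from $\bar a$. By the bounded differences inequality, this distance exceeds $\rho_l$ with probability at most $e^{-m_{i+1}/(8\lambda)}\le e^{-\lambda/2}$.

There are at most $n$ pairs of a seed and a stage. For $C_0$ large, all the failure probabilities other than the first sum to at most $1/n$.\qed

\subsection{Proof of Prop.~\ref{prop:assign}}
Let $u=\max\{r,R_w(Z_0)\}$. For a landmark $b$ of grade $i$, define $e(b)\ge|Z_0-a(b)|$ by
\[
e(b)^2=|Z_0-a(b)|^2+\sigma^2/m_i-\sigma^2/m_J .
\]
By \eqref{eq:fine}, $|X_0-b|^2$ is within $r^2/10$ of $e(b)^2+\sigma^2(1+1/m_J)$.

We first find a landmark $b'$ with $e(b')\le48\lambda^2u$. If $R_w(Z_0)>\rho_0$, then (G3) and Prop.~\ref{prop:sep} give a landmark of level $0$ with $e(b')\le u+21\lambda^2\rho_0+\sigma\le23\lambda^2u$. Otherwise let $l$ be the last level with $\rho_l\ge R_w(Z_0)$, so that $\rho_l\le2u$. Take $b'$ from Prop.~\ref{prop:cov}. Its term $\sigma^2/m_i-\sigma^2/m_J$ vanishes if $l\ge J$, and is at most $\rho_l^2$ if $l<J$. Hence $e(b')\le24\lambda^2\rho_l\le48\lambda^2u$.

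Now let $b$ be the assigned landmark and $e=e(b)$. We may assume $e\ge\max\{e(b'),r\}$. For both landmarks $\sigma/\sqrt{m_i}\le e+\rho_J$. Lemma~\ref{lem:noise} therefore gives
\[
|b-b'|\le5(e+\rho_J),\qquad|X_0-b|+|X_0-b'|\le4(e+\rho_0).
\]
The computed value of $|\Phi_J(X_0-b)|^2-|\Phi_J(X_0-b')|^2$ is not positive. We expand it as in the proof of Prop.~\ref{prop:chain} and use (G2), \eqref{eq:fine} and the rounding bound. This gives
\[
e^2-e(b')^2\le\tfrac3{10}r^2+20\varepsilon_J(e+\rho_J)(e+\rho_0)\le\tfrac3{10}r^2+20\lambda^{-8}(e+r)^2\le e^2/2 .
\]
Thus $e\le\sqrt2\,e(b')\le100\lambda^2u$.\qed

\subsection{Proof of Thm.~\ref{thm:upper}}
If $nw<\lambda^6$, the zero predictor satisfies the bound. Otherwise, by Prop.~\ref{prop:mem}, the memory cap has no effect on $\CG$. The loss is at most $4$, so removing the cap changes the risk by at most $8/n$. Rounding the labels changes it by $O(1/n)$.

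Condition on the matrices and on the first half of the stream, with its latent points. The assignment is then a fixed partition into $K\le(L+1)Q$ cells. Let $p_b$ be the probability of the cell of $b$, and let $\bar f_b$ be the conditional mean of $f(Z)$ in it. The labels in this cell have mean $\bar f_b$ and variance at most $2$. Their number $n_b$ is binomial with at least $n/2$ trials. The estimation error is therefore at most
\[
\sum_bp_b\,\E\frac4{n_b+1}\le\frac{8K}n\le\frac{\lambda^C}{nw}.
\]

The rest of the risk is $\E(f(Z_0)-\bar f_b)^2$, where $b$ is the landmark of $X_0$. Let $z_b$ be a point of $\CM$ nearest to $a(b)$. Replacing the conditional mean $\bar f_b$ by $f(z_b)$ can only increase this quantity. On $\CG$, Prop.~\ref{prop:assign} gives
\[
|Z_0-z_b|\le2|Z_0-a(b)|\le200\lambda^2\max\{r,R_w(Z_0)\}.
\]
The complement of $\CG$ contributes at most $8/n$. The H\"older condition completes the proof.\qed

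\subsection{Proof of Thm.~\ref{thm:lower}}
Let $\eta=1/\lceil16/r_*\rceil$, so that $r_*/17\le\eta\le r_*/16$. By \eqref{eq:rstar}, at least one of the following holds:
\begin{align}
\min\{S\eta^d,\ n\eta^{d+2s}\}&\le1/16,\label{eq:case1}\\
\sigma>0\ \text{ and }\ \min\{4S\eta^{d+2}/\sigma^2,\ 16nS\eta^{2d+4}/\sigma^4\}&\le1/8.\label{eq:case2}
\end{align}
Divide $[0,1]^d$ into $\eta^{-d}$ cells of side $\eta$, indexed by their midpoints $q$. Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Define
\[
\psi_q(\tau)=(\tau_1-q_1)\,\chi\big((\tau-q)/\eta\big),\qquad\psi=\sum_q\psi_q .
\]
These functions are bounded by $\eta/2$, and their gradients are bounded in terms of $d$.

Let $U$ be the set of $\tau$ with $\|\tau-q\|_\infty\le\eta/4$ and $|\tau_1-q_1|\ge\eta/8$ for some $q$. It has volume $2^{-d-1}$, divided equally among the cells, and $|\psi|\ge\eta/8$ on it. We identify $\R^d$ with the first $d$ coordinates of $\R^D$. Below, $\tau^0,\dots,\tau^n$ are independent and uniform on the cube, and $\gamma,\kappa\in(0,1]$ are small constants that depend only on $d$.

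\paragraph{Case \eqref{eq:case1}: the flat cube.}
This is the usual argument with random signs. Take $Z_t=\gamma\tau^t$ and $f(\gamma\tau)=\kappa\eta^{s-1}\sum_q\omega_q\psi_q(\tau)$, with independent uniform signs $\omega_q$. For small $\gamma$ and $\kappa$, all these pairs lie in $\mathcal P(d,s,1)$. Comparison with the target $0$ shows that the sample carries at most $n\eta^{2s}$ nats about $\omega$. By independence of the signs,
\[
\sum_qI(\omega_q;M,\Omega)\le\min\{S,n\eta^{2s}\}\le\eta^{-d}/16 .
\]
At least half of the cells therefore have $I(\omega_q;M,\Omega)\le1/8$. For these, Pinsker's inequality shows that every guess of $\omega_q$ from $(M,\Omega)$ fails with probability at least $1/4$. The pair $(\tau^0,X_0)$ is independent of $(\omega,M,\Omega)$. A prediction with the wrong sign on $U$ has error at least $\kappa\eta^s/8$. Hence the average risk is at least $c\eta^{2s}$.

\paragraph{Case \eqref{eq:case2}: the folded cube.}
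Let the vectors $u_q$ be independent, with law $\mathcal N(0,I/(D-d))$ in the orthogonal complement of $\R^d$. Define
\[
z(\tau)=\gamma\Big(\tau-\psi(\tau)e_1+\sum_q\psi_q(\tau)u_q\Big),\qquad g(\tau)=\kappa\eta^{s-1}\psi(\tau).
\]
Take $Z_t=z(\tau^t)$ and $Y_t=g(\tau^t)+\xi_t$. In the middle of cell $q$, the first coordinate of $\tau$ moves $z$ only along the hidden direction $u_q$.

\emph{Step 1: the instances lie in the class.} Let $\mathcal H$ be the event that, for all $q\ne q'$, the matrix with columns $u_q,u_{q'}$ has its singular values in $[1/2,2]$. We have $\eta\ge1/(17n)$ and $D\ge C\log n$. Gaussian tail bounds thus give $\PP(\mathcal H)\ge0.99$, and we may assume $D\ge2d$.

On $\mathcal H$, the derivative of $z$ has norm at most $C(d)\gamma$. For small $\gamma$, the image lies in the unit ball and satisfies $N(\rho)\le\rho^{-d}$ for $\rho\le1$. The component of $z(\tau)-z(\tau')$ orthogonal to $\R^d$ has length at least $\gamma|\psi(\tau)-\psi(\tau')|/3$, whether or not $\tau$ and $\tau'$ are in the same cell. Using also the component in $\R^d$, we get
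\[
|\psi(\tau)-\psi(\tau')|\le\frac3\gamma|z(\tau)-z(\tau')|,\qquad|\tau-\tau'|\le\frac4\gamma|z(\tau)-z(\tau')| .
\]
So $z$ is bi-Lipschitz. Since also $|\psi(\tau)-\psi(\tau')|\le\eta$, the target $f=g\circ z^{-1}$ satisfies the H\"older condition when $\kappa\le\gamma/3$.

\emph{Step 2: the message says little about a test input.} We use the Gaussian law of the $u_q$ without conditioning on $\mathcal H$. We condition instead on $\Omega$, on $\tau^1,\dots,\tau^n$, on the labels, and on the first $d$ coordinates of the training inputs. These variables are independent of the $u_q$. Write $X^\perp$ for the last $D-d$ coordinates of $X$. Let $n_q$ be the number of training samples in cell $q$, and put
\[
V_q=\sum_{t=1}^n\psi_q(\tau^t)X_t^\perp .
\]
The $V_q$ are independent, so $\sum_qI(M;V_q)\le S$. Consequently, at least half of the cells satisfy both $n_q\le4n\eta^d$ and $I(M;V_q)\le4S\eta^d$. Fix such a cell, and fix a value $\tau^0\in U$ in it. Then $X_0^\perp=\gamma\psi_q(\tau^0)u_q+E_0^\perp$.

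The vector $V_q$ is a sufficient statistic of the training sample for $u_q$. Hence $M$ is independent of $X_0^\perp$ given $V_q$. In each coordinate, the squared correlation between $V_q$ and $u_q$ is at most $\min\{1,n_q\eta^2/\sigma^2\}$. The squared correlation between $u_q$ and $X_0^\perp$ is at most $\eta^2/\sigma^2$. Since $V_q$ and $X_0^\perp$ are independent given $u_q$, these correlations multiply. Lemma~\ref{lem:sdpi} and \eqref{eq:case2} give
\[
I(M;X_0^\perp)\le\frac{\eta^2}{\sigma^2}\min\Big\{1,\frac{4n\eta^{d+2}}{\sigma^2}\Big\}\,4S\eta^d\le\frac18 .
\]
If all the weights in $V_q$ vanish, this information is zero. By Pinsker's inequality, the law of $(M,X_0^\perp)$ is within $1/4$ in total variation of the product of its marginals.

\emph{Step 3: reflection.} Reflect $\tau^0$ in the hyperplane $\tau_1=q_1$. This preserves $U$ and changes the sign of $g(\tau^0)$. It does not change the first $d$ coordinates of $z(\tau^0)$, nor the marginal law of $X_0^\perp$. The two laws of $(M,X_0)$ are therefore within $1/2$ of each other in total variation. On average over the two test points, the prediction has error at least $|g(\tau^0)|\ge\kappa\eta^s/8$ with probability at least $1/4$.

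We now average over the cells and the conditioning. Given $\tau^0\in U$, such an error occurs with probability at least $1/8$. Since $\mathcal H$ is independent of $\tau^0$, it occurs together with $\mathcal H$ with probability at least $1/8-0.01>0.1$. Hence some instance in the class has risk at least $0.1\cdot2^{-d-1}(\kappa\eta^s/8)^2\ge cr_*^{2s}$.\qed

\subsection{Proof of Thm.~\ref{thm:main} and Cor.~\ref{cor:rate}}
Let $n^{-1/(d+2s)}\le r\le1$ and $w=r^d$, so that $1/(nw)\le r^{2s}$. Cover $\CM$ by balls of radius $x/2$. A point with $R_w(z)>x$ can only lie in a ball of mass less than $w$. Hence $\mu\{R_w>x\}\le wN(x/2)$. Since $d\ge2\ge2s$,
\[
\int\max\{r,R_w\}^{2s}\,d\mu\le r^{2s}+Cr^d\int_r^2x^{2s-1-d}\,dx\le Cr^{2s}\log(4/r).
\]
Moreover $N(\rho)\le1+A\rho^{-d}$ for all $\rho>0$, and $\rho_l^{2-d}\le r^{2-d}$ because $d\ge2$. This gives
\begin{equation}\label{eq:budget}
\mathcal S(r,r^d)\le C\lambda\Big(\frac1{r^d}+\frac{\sigma^2}{r^{d+2}}+\frac{\sigma^4}{nr^{2d+4}}+\frac{\sigma^4}{r^4}\Big).
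\end{equation}
Suppose that $D$ satisfies the condition of Lemma~\ref{lem:noise}. By Thm.~\ref{thm:upper}, the risk is then at most $C\lambda^Cr^{2s}$ whenever $S$ exceeds $\lambda^C$ times the right side of \eqref{eq:budget}.

In Thm.~\ref{thm:main} we have $\sigma\le1$, so the last term of \eqref{eq:budget} is at most the second. Take $r=C'\lambda^{C'}r_*$ with $C'$ large. If $r>1$, the zero predictor suffices. Otherwise $r_*<1$, and each of the first three terms is at most $S$ at the radius $r_*$. Passing from $r_*$ to $r$ divides each of them by at least $(C'\lambda^{C'})^2$, so the memory condition holds. This proves the upper bound. The lower bound is Thm.~\ref{thm:lower}.

In Cor.~\ref{cor:rate}, take $r=n^{-1/(d+2s)}$. Then $nr^{2d}\le1$, so the last term of \eqref{eq:budget} is at most the third. The first three terms sum to $S_n$, which proves the first claim. Under the hypothesis of the converse, Thm.~\ref{thm:lower} gives $r_*<1$ and $r_*\le CK^{1/(2s)}r$. By \eqref{eq:rstar},
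\[
S\ge\max\Big\{\frac1{r_*^d},\ \frac{\sigma^2}{r_*^{d+2}},\ \frac{\sigma^4}{nr_*^{2d+4}}\Big\}\ge cK^{-(d+2)/s}S_n .
\]
This proves the converse.\qed

\subsection{Proof of Prop.~\ref{prop:ellipse}}
We may assume $\sigma>0$. Let $u_1,u_2\sim\mathcal N(0,I_D/D)$ be independent. For a uniform angle $\Theta$, take the latent point $(u_1\cos\Theta+u_2\sin\Theta)/2$ and the target value $(\cos\Theta)/4$. With probability at least $0.99$, the matrix with columns $u_1,u_2$ has its singular values in $[1/2,2]$. The instance then has the stated properties.

Let $\eta^2=\min\{1,\sigma^2/(2S)\}$. Write the test angle as $\varphi\pm\eta$, with a uniform angle $\varphi$ and a uniform sign. Given $\varphi$, the vectors
\[
v=u_1\cos\varphi+u_2\sin\varphi,\qquad v'=-u_1\sin\varphi+u_2\cos\varphi
\]
are independent. Condition on $\varphi$, $v$ and $\Omega$. Up to a fixed shift, the test input is $\pm\frac12v'\sin\eta+E_0$, and $I(M;v')\le S$. For either sign, Lemma~\ref{lem:sdpi} gives $I(M;X_0)\le S\eta^2/(4\sigma^2)\le1/8$. As in Step~3 above, the two laws of $(M,X_0)$ are within $1/2$ in total variation.

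With probability $2/3$ we have $|\sin\varphi|\ge1/2$, and then the two target values differ by at least $\eta/5$. So, with probability at least $\frac23\cdot\frac14-0.01>0.1$, the instance has the stated properties and the error is at least $\eta/10$. Some such instance therefore has risk at least $c\eta^2$.\qed

\end{document}
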